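# Permutation Networks at the Counting Bound from Interleaved Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation network is a fixed sequence of two-input switches that can be set to realize any permutation of $N$ wires. Counting settings shows that it needs at least $\log_2 N!$ switches. The best known construction, which goes back to Goldstein and Leibholz and to Waksman in 1967–68, exceeds this bound by more than $0.44N$ for large $N$. Whether a linear excess is necessary has remained open. We show that it is not: $\log_2 N!+O(N/\log^{1/20}N)$ switches suffice.

The proof starts from the $k$-fold composition task of Wang et al., in which hidden permutations are interleaved with random ones and correlations factor over the layers. We read the hidden permutations as switch settings and the random ones as wiring, and find that a randomly wired network loses only a sublinear number of bits to duplicate settings. We then pass from many permutations to all of them using $o(N)$ further switches, which is too few to touch every wire once. A variant with $\log_2N!+o(N)$ switches has depth $(2+o(1))\log_2N$ and can be built and routed deterministically in $O(N\log N)$ time.

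## 1 Introduction

Permutation networks are a basic component of communication systems and of oblivious computation [4, 12]. Let $P(N)$ be the least number of switches in a network that realizes all $N!$ permutations of its wires. Shannon's counting argument [19] and the recursive construction of Beneš [4], as refined in [9, 22, 3], give
$$\sum_{i=1}^N\log_2 i\ \le\ P(N)\ \le\ \sum_{i=1}^N\lceil\log_2 i\rceil .$$
The left side is $N\log_2N-(1.442\ldots)N+O(\log N)$. The right side lies between $N\log_2N-N$ and $N\log_2N-0.91N+1$. These are still the bounds quoted in recent work [10], and to our knowledge neither linear term has been improved.

The excess arises at the bottom of the recursion. Splitting a problem on $n$ wires into two halves wastes only $O(\log n)$ switches, but there are linearly many subproblems of bounded size. One would like to stop early and use a more economical subnetwork. The difficulty is that the recursion can force any given subnetwork to realize any given permutation, so a subnetwork that usually works is not enough.

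We approach the problem through a construction from learning theory. Wang et al. [23] study the *$k$-fold composition* $\sigma_k\pi_k\cdots\sigma_1\pi_1$ of random input permutations $\sigma_i$ and hidden permutations $\pi_i$. They show that the correlation between two choices of hidden permutations is a product of $k$ terms, one for each layer. There are therefore many nearly orthogonal targets, which makes the task hard for statistical query learners. In a switching network this property is useful, because it says that different settings rarely do the same thing.

**Our contributions.** We determine $P(N)$ up to $o(N)$, in three steps.

1. **Collision bound.** In Section 3 we apply the product formula of [23] to entire permutations. A randomly wired network with $\lceil\log_2s!\rceil$ switches on $s$ wires has collision probability at most $e^{s^{1-c}}/s!$ (Theorem 1).
2. **Absorbing modules.** In Section 4 we add $o(s)$ switches. The resulting *module* realizes all but a nearly exponentially small fraction of permutations, while bringing any small set of packets to marked wires on the way (Theorem 2).
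3. **Routing every permutation.** In Section 5 we combine modules so that the few that fail can be bypassed. This gives $P(N)=\log_2N!+O(N/\log^{1/20}N)$ (Theorem 3). Corollary 1 gives an efficient deterministic version with error $o(N)$.

### 1.1 Related Work: Permutation Networks

The upper bound above is due to Goldstein and Leibholz [9] and Waksman [22] for powers of two, and to Beauquier and Darrot [3] in general; see [10] for its history. Munro et al. [14] encode a permutation in $\log_2N!+o(N)$ bits by truncating the Beneš recursion and storing the central permutations in compressed form. We use the same truncation, but our central part must consist of switches.

A related problem is to generate a nearly uniform permutation by setting switches at random. Czumaj [6] does this with $O(N\log N)$ switches, and the recent analysis of the Thorp shuffle [15] achieves depth $O(\log N)$. These bounds do not address the linear term. Moreover, closeness to uniform in total variation does not imply that every permutation is realized.

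### 1.2 Related Work: Interleaved Products and Absorption

Our product formula is the version for general characters of [23, Lemma 1]. That version follows from Schur's lemma and is not new. Forms of it appear in work on products of conjugate sets [8, 13], and Anari [1] uses it in a second-moment analysis of random switching networks. The resulting character sums are of the type introduced by Diaconis and Shahshahani [7]. For full layers, their terms are eigenvalues of the involution walk studied by Bernstein [5].

Our correction scheme is in the spirit of the absorbing method [17]. It also uses Pinsker's concentrators [16] and the device of borrowing wires and then restoring them, which is familiar from reversible circuits [2]. The main new ingredient is a way to correct errors mostly with switches that are already used for routing.

## 2 Preliminaries

**Notation.** We write $\log$ for $\log_2$ and compose permutations from right to left. A permutation is *supported on* $J$ if it fixes every point outside $J$. It is *$K$-sparse* if it moves at most $K$ points. Implicit constants are absolute, and size parameters are taken sufficiently large throughout.

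### 2.1 Networks and Tracks

**Definition 1 (Network).** A *network* on a finite set of wires is a sequence of *switches*, each joining two wires. A *setting* turns each switch on or off. One packet starts on each wire, and each switch that is on exchanges the packets on its two wires. The setting *realizes* $f$ if the packet starting on $x$ ends on $f(x)$ for every $x$. A *permutation network* realizes every permutation of its wires.

We also allow fixed permutations of the wires between switches, at no cost. This does not change $P(N)$. Since $(a\ b)\sigma=\sigma(\sigma^{-1}a\ \ \sigma^{-1}b)$, all fixed permutations can be moved to the output and then deleted.

Fix a setting that realizes $f$, and call the route of packet $x$ *track* $x$. Toggling a switch transposes the packets on the two tracks that meet there. More generally, suppose that we alter the setting in several places, and that the alterations move packets between tracks by permutations $g_1,\dots,g_r$, in temporal order. Then the network realizes $fg_r\cdots g_1$. If tracks are named by their endpoints instead, it realizes $g_r\cdots g_1f$.

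### 2.2 Two Standard Components

Proofs of the following two facts are included in Appendix A.

**Lemma 1 (Splitting).** *Divide $n$ wires into halves of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Form a layer of $\lfloor n/2\rfloor$ disjoint switches between the halves. Every permutation can be written as $\phi'M\phi$, where $\phi,\phi'$ are realized by this layer and $M$ preserves each half. Such a decomposition can be found in $O(n)$ time.*

Iterating Lemma 1 gives a permutation network with $O(n\log n)$ switches.

**Lemma 2 (Sparse permuter).** *Let $K\ge2$, and let $U$ contain at most half of the wires. There is a network with $O(|U|+K\log K)$ switches, and no fixed permutations, that realizes every $K$-sparse permutation supported on $U$.*

We call this network a *$K$-permuter on $U$*.

## 3 Collision Bound

Let $s$ be even, and let $\Gamma_p\le S_s$ be generated by $(1\ 2),\dots,(2p-1\ \ 2p)$. Its elements are the settings of a layer of $p$ switches. Put
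$$m=\lceil\log s!\rceil,\quad k=\lceil 2m/s\rceil,\quad p_1=\dots=p_{k-1}=s/2,\quad p_k=m-(k-1)s/2 .$$
A *wiring* $\sigma\in(S_s)^k$ defines a network with $m$ switches in $k$ layers. The setting $\pi\in\Gamma_{p_1}\times\dots\times\Gamma_{p_k}$ realizes the $k$-fold composition
$$f_\pi(\sigma)=\sigma_k\pi_k\cdots\sigma_1\pi_1 .$$

**Theorem 1.** *There is a constant $c>0$ such that, for all large even $s$, a uniform wiring $\sigma$ and independent uniform settings $\pi,\rho$ satisfy*
$$\mathbb P\big[f_\pi(\sigma)=f_\rho(\sigma)\big]\le e^{s^{1-c}}/s! .$$

**Proof Sketch.** In [23], the probability that two compositions agree at one point is computed using the character $\mathrm{fix}(g)-1$. Agreement at every point involves all irreducible characters, and each still factors over the layers. This gives
$$s!\cdot\mathbb P\big[f_\pi(\sigma)=f_\rho(\sigma)\big]=\sum_{\lambda\vdash s}d_\lambda^2\prod_{i=1}^k r_\lambda(p_i).\tag{1}$$
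Here $d_\lambda$ is the dimension of the irreducible representation $V_\lambda$, and $d_\lambda r_\lambda(p)$ is the dimension of its $\Gamma_p$-fixed subspace.

If $\lambda$ has no long row, then $r_\lambda(p)$ is at most about $2^{-p}$, so the product cancels $d_\lambda^2\le s!$. Long rows increase $r_\lambda$, but they decrease $d_\lambda$ by enough to compensate. The complete proof is in Appendix B.

## 4 Absorbing Modules

A *module* is a network together with a distinguished time, its *checkpoint*, and a set of *marked* wires. For a module on $s$ wires we use the parameters
$$\ell=\log s,\qquad\theta=\ell^{-1/4},\qquad q=\lfloor\theta^5s\rfloor,\qquad\delta=\exp\!\big(-s/(20\ell^{5/2})\big).\tag{2}$$

**Definition 2 (Good permutation).** A permutation $\alpha\in S_s$ is *good* for a module if, for every set $I$ of at most $q$ inputs, some setting realizes $\alpha$ and places the packets from $I$ on marked wires at the checkpoint.

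**Theorem 2.** *For all large even $s$, there is a module with $\log s!+O(\theta s)$ switches and at most $2\theta s$ marked wires, for which all but a $\delta$ fraction of $S_s$ is good.*

**Proof Sketch.** We insert three sparse permuters into the network of Section 3, each on a random $\theta$ fraction of the wires. A track that passes through all three is a *helper*. Helpers have density only $\theta^3$. However, a typical track meets $\Theta(\ell)$ other tracks, and $\theta^3\ell\to\infty$. By toggling a switch where its track meets a helper, a packet reaches a permuter without needing any new switch of its own.

Call a setting *absorbing* if every small set of tracks meets enough helpers. Such a setting can be adjusted to realize any nearby permutation. Harris's inequality shows that absorbing settings are not too rare, and Theorem 1 then shows that they realize many distinct permutations. By concentration of measure, almost every permutation is near one of these. The complete proof is in Appendix C.

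## 5 Routing Every Permutation

Theorem 2 leaves some permutations unrealized, and an adversary can direct one of them to any module of its choice. We now show how to tolerate these failures.

### 5.1 Construction

Given $n$, let $t=\lfloor\log n-(\log n)^{1/5}\rfloor$ and $R=2^t$. Let $s$ be the least even integer with $Rs\ge n$. With the parameters in (2), we have $t=(1+o(1))\ell^5$. Set
$$F=\lceil40\ell^{7/2}\rceil,\qquad j=\lceil3\log t\rceil,\qquad h=\lfloor t/j\rfloor .$$
There is a *main wire* $(b,c)$ for each *row* $b\in\{0,1\}^t$ and *column* $c\in[s]$. Each column also has $F$ *spare wires*, and $Z$ denotes the set of all spare wires. The network has four consecutive parts.

1. **Input butterfly.** For $i=1,\dots,t$, layer $i$ has a switch on each pair $\{(b,c),(b\oplus e_i,c)\}$. Group the first $hj$ layers into $h$ *stages* of $j$ consecutive layers. A *cell* of a stage consists of $2^j$ main wires in one column whose rows agree outside the $j$ bits of that stage. Choose one wire of each cell as its *gate*. Just before the stage, add a switch from the gate to each spare wire of its column.
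2. **Modules.** Row $b$ carries a fixed permutation $\xi_b\in S_s$, followed by the module of Theorem 2. All modules reach their checkpoints together. At that time we insert one *central* $K$-permuter on the union of $Z$ and all marked wires, where $K=(2^{j+1}+1)Fs$.
3. **Output butterfly.** This consists of the switches of part 1 in reverse order.
4. **Cleanup.** This is a permutation network on $Z$, obtained by iterating Lemma 1.

### 5.2 Main Theorem

**Proposition 1.** *For large $n$ and a suitable choice of the $\xi_b$, this network realizes every permutation supported on the main wires. It has $n+o(n)$ wires and at most $\log n!+O(n/\log^{1/20}n)$ switches.*

The extra wires can be borrowed from another part of a larger network, because their packets are returned to them. This yields our main result.

**Theorem 3.** *The least number of switches in a permutation network on $N$ wires satisfies*
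$$\log_2N!\ \le\ P(N)\ \le\ \log_2N!+O\!\left(\frac{N}{\log^{1/20}N}\right).$$
*In particular, $P(N)=N\log_2N-N\log_2e+o(N)$.*

**Remark 1.** Theorem 3 uses exactly $N$ wires. Equivalently, there is a sequence of this many transpositions in $S_N$ such that every permutation is the product of a subsequence.

### 5.3 Proof Sketch

**Step 1: Few modules fail.** The butterflies reduce the target to one permutation for each row. For random $\xi_b$, no permutation is bad for $F$ or more rows. The butterflies can also translate all row addresses by any vector at no cost. On average over translations, fewer than $F$ rows receive a bad permutation.

**Step 2: Faulty rows receive spare packets.** We cannot recompute the routing to avoid the faulty rows, since that could create new faulty rows. Instead we alter it locally. For each wire entering a faulty row, we steer a spare packet onto its track inside a single cell. This displaces the other packets of the cell. Tracks ending in two given rows can share a cell in only one stage. Hence, if we spread the alterations evenly over the stages, each remaining row has only $O(Fs/h)\ll q$ displaced packets.

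**Step 3: The other modules absorb the displacement.** Each remaining module realizes its original permutation while bringing the affected packets to marked wires. The central permuter then puts those packets where they are needed. The complete proof is in Appendix D.

### 5.4 Efficient Construction and Routing

The proof of Theorem 3 is probabilistic. Applying the theorem only to very small subproblems makes it effective.

**Corollary 1.** *A permutation network on $N$ wires with $\log_2N!+O(N/(\log\log N)^{1/20})$ switches and depth $(2+o(1))\log_2N$ can be constructed deterministically in $O(N\log N)$ time on a word RAM. A setting realizing any given permutation can be found in the same time.*

Here the depth is the number of layers of disjoint switches.

## 6 Discussion and Future Directions

**The error term.** Our result is asymptotic, and the proof improves on Waksman's network only for extremely large $N$. We have not optimized the exponent $1/20$. We do not know the true order of $P(N)-\log N!$, or the smallest $N$ for which Waksman's bound can be beaten.

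**Depth.** For $N=2^d$, the Beneš network has depth $2d-1$, while counting gives a lower bound of $2d-2$. Theorem 3 shows that $2d-2$ layers have room for enough switches when $d$ is large. Our permuters add depth, however, so we do not decide between the two values.

**Explicit modules.** Corollary 1 finds its small networks by exhaustive search. It would be interesting to find an algebraic wiring that satisfies Theorem 1 and has a fast routing algorithm.

## Appendix A: Standard Components

*Proof of Lemma 1.* Suppose that $n$ is even. Form a bipartite multigraph whose vertices are the input switches and the output switches, with one edge for each packet. It is 2-regular, so we can color the edges of each cycle alternately. Send each packet through the half named by its color.

If $n$ is odd, add an imaginary wire to the smaller half, fixed by the target. Name the colors so that its packet stays in that half. Both of its switches are then off, and the wire can be deleted. ∎

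*Proof of Lemma 2.* Let $u=|U|$. If $u\le200K$, use a permutation network on $U$ with $O(K\log K)$ switches.

Otherwise choose a set $U'$ of $u'=\lfloor u/2\rfloor$ wires outside $U$. Join each wire of $U$ to three independent uniform wires of $U'$. For $a\le K$, the probability that some $a$ wires have at most $a$ neighbors is at most
$$\binom ua\binom{u'}a\Big(\frac a{u'}\Big)^{3a}\le\Big(\frac{9e^2a}{u}\Big)^a\le3^{-a}.$$
These bounds sum to less than one. By Hall's theorem, we can therefore fix a graph in which any $K$ or fewer wires of $U$ can be matched into $U'$.

The network has a switch for each edge, then a recursively built $K$-permuter on $U'$, then a switch for each edge again. Given a $K$-sparse $g$ supported on $U$, match its support into $U'$, and let $\phi$ be the product of the corresponding transpositions. Then $g=\phi(\phi g\phi)\phi$, and $\phi g\phi$ is $K$-sparse and supported on $U'$. In total there are at most $12u+O(K\log K)$ switches. ∎

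## Appendix B: Proof of the Collision Bound

We use the branching rule, Young's rule, the Littlewood–Richardson rule, and the hook-length and hook-content formulas [18, 20]. Let $\chi_\lambda$ be the character of $V_\lambda$. Then $r_\lambda(p)$ is the average of $\chi_\lambda/d_\lambda$ over $\Gamma_p$. It lies in $[0,1]$ and is nonincreasing in $p$.

### B.1 The Product Formula

**Lemma 3.** *For all $\pi,\rho\in(S_s)^k$,*
$$\mathbb E_\sigma\,\frac{\chi_\lambda\big(f_\pi(\sigma)f_\rho(\sigma)^{-1}\big)}{d_\lambda}=\prod_{i=1}^k\frac{\chi_\lambda(\pi_i\rho_i^{-1})}{d_\lambda}.$$

*Proof.* The permutation $\sigma_1$ appears in $f_\pi(\sigma)f_\rho(\sigma)^{-1}$ only in the central factor $\sigma_1\pi_1\rho_1^{-1}\sigma_1^{-1}$. By Schur's lemma, the average of this factor acts on $V_\lambda$ as the scalar $\chi_\lambda(\pi_1\rho_1^{-1})/d_\lambda$. Remove it and repeat with $\sigma_2,\dots,\sigma_k$. ∎

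The case $\lambda=(s-1,1)$ is [23, Lemma 1]. Equation (1) follows by averaging over $\pi,\rho$ and using $s!\,\mathbf 1\{g=\mathrm{id}\}=\sum_\lambda d_\lambda\chi_\lambda(g)$.

### B.2 Fixed Subspaces

**Lemma 4.** *If $\nu\vdash b$ and $2p\le b$, then*
$$r_\nu(p)\le\prod_{i=0}^{p-1}\frac12\Big(1+\frac{\nu_1}{b-2i}\Big).$$

*Proof.* Let $\nu'$ be the conjugate partition. By Frobenius's formula [7], the normalized character of a transposition is
$$\binom b2^{-1}\sum_i\left[\binom{\nu_i}2-\binom{\nu_i'}2\right]\le\frac{\nu_1-1}{b-1}\le\frac{\nu_1}b .$$
So the subspace fixed by one generator of $\Gamma_p$ has dimension at most $\frac12(1+\nu_1/b)d_\nu$. This subspace is a representation of the symmetric group on the other $b-2$ points. By the branching rule, its constituents have first row at most $\nu_1$. Apply induction on $p$ to each constituent. ∎

Fix a constant $\beta\in(0,1/4)$, to be chosen below, and let $L=s^{1-\beta}$. For $\lambda\vdash s$, let $\lambda^+$ consist of the rows longer than $L$, and let $\lambda^-$ consist of the other rows. Write $a=|\lambda^+|$ and $y=a/s$.

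**Lemma 5.** *For large $s$, every $\lambda\vdash s$ and every $p\le s/2$ satisfy*
$$d_\lambda^2\le\binom sa^2s^{2\beta a}(s-a)!,\qquad r_\lambda(p)\le s^{2L}\Big(\frac{1+y^2}2\Big)^p .$$

*Proof.* By the Littlewood–Richardson rule, $V_\lambda$ occurs in
$$W=\mathrm{Ind}_{S_a\times S_{s-a}}^{S_s}(V_{\lambda^+}\otimes V_{\lambda^-}),\qquad\dim W=\binom sa d_{\lambda^+}d_{\lambda^-}.$$
Since $\lambda^+$ has at most $s^\beta$ rows, $d_{\lambda^+}\le s^{\beta a}$. Also $d_{\lambda^-}^2\le(s-a)!$. This proves the first bound.

By the hook-length formula, $\dim W/d_\lambda$ is the product, over boxes $(i,x)$ of $\lambda^+$, of the hook length in $\lambda$ divided by the hook length in $\lambda^+$. The latter is at least $\lambda_i+1-x$. The difference between the two is the height of column $x$ of $\lambda^-$, which is at most $s/x$. Hence
$$\ln\frac{\dim W}{d_\lambda}\le\sum_{i:\lambda_i>L}\ \sum_{x=1}^{\lambda_i}\frac{s}{x(\lambda_i+1-x)}\le s^\beta\cdot\frac{2s(1+\ln s)}{L}\le L\ln s.\tag{3}$$

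Write $W=\bigoplus_AW_A$, where $A$ ranges over the $a$-subsets of $[s]$ and $gW_A=W_{gA}$. Suppose that $p^+$ of the generating pairs of $\Gamma_p$ lie inside $A$ and $p^-$ lie inside its complement. These pairs generate the stabilizer of $A$ in $\Gamma_p$. Averaging traces over $\Gamma_p$ therefore gives
$$\frac{\dim W^{\Gamma_p}}{\dim W}=\mathbb E_A\Big[2^{p^++p^--p}\,r_{\lambda^+}(p^+)\,r_{\lambda^-}(p^-)\Big].$$
We have $r_{\lambda^+}(p^+)\le1$. Lemma 4 gives $r_{\lambda^-}(p^-)\le2^{-p^-}\exp(L\sum_{i=2}^s1/i)\le2^{-p^-}s^L$. Any $i$ given pairs lie inside $A$ with probability at most $y^{2i}$, so
$$\mathbb E_A\,2^{p^+}\le\sum_i\binom piy^{2i}=(1+y^2)^p .$$
The second bound now follows from $\dim V_\lambda^{\Gamma_p}\le\dim W^{\Gamma_p}$ and (3). ∎

### B.3 Proof of Theorem 1

Let $T_\lambda$ be the term of (1) indexed by $\lambda$. For large $s$,
$$m\le s\log s,\qquad k-1\ge2\log s-4\ge2\ln s,\qquad k\le3\ln s .$$
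Put $c_0=400^{-2}$. The function $\log(1+y^2)$ is strictly convex on $[0,1]$ and equals $y$ at both endpoints. So there is $c_1>0$ with $\log(1+y^2)\le(1-c_1)y$ for $0\le y\le1-c_0/2$. Choose $\beta=\min(c_0/4,c_1/5)$, and write $v=s-\lambda_1$.

**Case 1: $v\le s/100$.** If $v=0$, then $T_\lambda=1$. Otherwise let $\mu\vdash v$ be $\lambda$ without its first row. Counting standard tableaux gives
$$\binom{s-v}v d_\mu\le d_\lambda\le\binom sv d_\mu .$$
For the lower bound, start the first row with $1,\dots,v$ and choose the entries of $\mu$ freely from the rest. The upper bound implies $d_\lambda^2\le s^{2v}/v!\le(es^2/v)^v$.

By Young's rule, $d_\lambda r_\lambda(s/2)$ counts the semistandard tableaux of shape $\lambda$ in which each of $1,\dots,s/2$ appears twice. Such a tableau is determined by its restriction to $\mu$. By the hook-content formula, there are at most $(s/2+v)^vd_\mu/v!$ such restrictions. Therefore
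$$r_\lambda(s/2)\le\Big(\frac{s/2+v}{s-2v}\Big)^v\le2^{-v}e^{5v^2/s}.$$
Using the $k-1$ full layers and the inequality $(ex/v)^v\le e^x$, we obtain
$$T_\lambda\le\Big(\frac{es^2}{v}\,2^{-(k-1)}e^{5vk/s}\Big)^v\le\Big(\frac{16e\,s^{0.15}}v\Big)^v\le e^{16s^{0.15}}.$$

**Case 2: $v>s/100$ and $y\ge1-c_0/2$.** Apply Lemma 4 with $p=\lceil s/400\rceil$. Each factor is at most $\frac12(1+0.99/0.995)\le e^{-1/400}$, so $r_\lambda(s/2)\le e^{-c_0s}$. By Lemma 5, $d_\lambda^2\le4^ss^{2\beta s}s^{c_0s/2}\le4^ss^{c_0s}$. Thus
$$T_\lambda\le4^ss^{c_0s}s^{-2c_0s}\le1 .$$

**Case 3: $y<1-c_0/2$.** Here $(1+y^2)^m\le s^{(1-c_1)a}$. Lemma 5 and $2^m\ge s!$ give
$$T_\lambda\le s^{2Lk}\cdot\frac1{a!}\binom sa\,s^{(2\beta+1-c_1)a}.$$
If $a=0$, this equals $s^{2Lk}$. Otherwise $a>L$, so $\binom sa/a!\le(e^2s/a^2)^a\le(e^2s^{2\beta-1})^a$. It follows that
$$T_\lambda\le s^{2Lk}(e^2s^{4\beta-c_1})^a\le s^{2Lk}.$$

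In every case $T_\lambda\le\exp(O(s^{1-\beta}\ln^2s))$. There are at most $e^{3\sqrt s}$ partitions of $s$, so the theorem holds with $c=\beta/2$. ∎

## Appendix C: Constructing the Modules

We use two published inequalities.

- **Harris's inequality** [11]. Under a product measure on subsets of a finite set, an intersection of increasing events has probability at least the product of their probabilities.
- **Concentration on $S_s$**, a consequence of [21, Theorem 5.1]. Let $\alpha\in S_s$ be uniform, let $\mathcal B\subseteq S_s$ be nonempty, and let $\mathrm{dist}$ denote Hamming distance. For $r\ge0$,
$$\mathbb P[\alpha\in\mathcal B]\cdot\mathbb P[\mathrm{dist}(\alpha,\mathcal B)\ge r]\le e^{-r^2/(16s)}.\tag{4}$$

### C.1 Absorbing Settings

Take the network of Section 3, and let $u=8\lfloor\ell/16\rfloor$. Consider three times: just before layer $2$, just after layer $u+1$, and just after layer $2u+1$. Attach to these times independent random sets of wires $U_0,U_1,U_2$. Each set contains each wire independently with probability $\theta$.

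Given a setting $\pi$, a track is a *helper* if it occupies a wire of $U_0$, $U_1$ and $U_2$ at the respective times. Let $H$ be the set of helpers. Let $G_1$ be the graph joining tracks that meet at a switch in layers $2,\dots,u+1$. Define $G_2$ in the same way using layers $u+2,\dots,2u+1$.

The setting is *absorbing* if, in each of $G_1$ and $G_2$, every set $A$ of at most $4q$ tracks has at least $|A|$ neighbors in $H$.

**Lemma 6.** *Every fixed setting is absorbing with probability at least $\frac12e^{-s/\ell^3}$ over $\sigma,U_0,U_1,U_2$.*

*Proof.* For fixed $\pi$, the partial products $\sigma_i\pi_i\cdots\sigma_1\pi_1$ are independent and uniform. So each $G_i$ is a union of $u$ independent uniform perfect matchings.

We first show that these graphs expand. Let $1\le a\le4q$ and $v=ua/8$, so that $a\le v\le\theta s/4$. Fix a set $A$ of $a$ tracks and a set $A'$ of $v$ tracks. In one matching, reveal the partners of the still unmatched elements of $A$ one at a time. This takes at least $a/2$ steps. At each step, the partner lies in $A'$ with conditional probability at most $2v/s$. Hence the probability that some $a$-set has at most $v$ neighbors in $G_i$ is at most
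$$\binom sa\binom sv\Big(\frac{2v}s\Big)^{4v}\le\Big(\frac{16e^2v^2}{s^2}\Big)^v\le(e\theta)^{2v}.$$
The sum over $a$ and $i$ is $o(1)$. Thus, with probability at least $1/2$, every set of $a\le4q$ tracks has at least $ua/8$ neighbors in each graph. Fix such a $\sigma$.

Tracks are now helpers independently with probability $\theta^3$. For a set of size $a\le4q$, the number of neighbors in $H$ is binomial with mean at least $\Lambda a$, where $\Lambda=\theta^3u/8\ge\ell^{1/4}/20$. By Chernoff's bound, this number is less than $a$ with probability at most $e^{-\Lambda a/8}$.

Call a set *linked* in $G_i$ if it is connected in the graph that joins tracks with a common $G_i$-neighbor. Different linked components of a set have disjoint neighborhoods, so it suffices to check the absorbing condition on linked sets. The auxiliary graph has degree at most $u^2$, so there are at most $s(eu^2)^a$ linked sets of size $a$. The failure probabilities of all the conditions therefore sum to at most
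$$2s\sum_{a\ge1}\big(eu^2e^{-\Lambda/8}\big)^a\le\frac{s}{2\ell^3}.$$
Each condition is increasing in $H$. Harris's inequality, together with $1-x\ge e^{-2x}$ for $0\le x\le1/2$, shows that all of them hold with probability at least $e^{-s/\ell^3}$. ∎

Suppose that $|U_i|\le2\theta s$ for each $i$. We form a module by inserting a $4q$-permuter on each $U_i$ at its time. When the new switches are off, the tracks are unchanged. The checkpoint is just before the permuter on $U_1$, and the marked set is $U_1$. Since $q\log q\le\theta s$, the module has $\log s!+O(\theta s)$ switches.

**Lemma 7.** *If $\pi$ is absorbing, then every $\alpha$ within Hamming distance $q$ of $f_\pi(\sigma)$ is good.*

*Proof.* Write $\alpha=f_\pi(\sigma)\gamma$, where $\gamma$ is $q$-sparse. Given $I$ with $|I|\le q$, let $J$ be the union of $I$ and the support of $\gamma$. Then $|J|\le2q$. Put $J_0=J\setminus H$.

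By Hall's theorem, there are injections $w_1,w_2:J_0\to H$ such that $w_i(x)$ is adjacent to $x$ in $G_i$. Toggling one switch for each such pair permutes the tracks by
$$\phi_i=\prod_{x\in J_0}(x\ \ w_i(x)),$$
which is a product of disjoint transpositions.

The absorbing condition implies $|H|\ge4q$. Choose $H^*\subseteq H$ of size $4q$ containing $J\cap H$, $w_1(J_0)$ and $w_2(J_0)$. The three permuters can apply arbitrary permutations $g_0,g_1,g_2$ supported on $H^*$. The module then realizes
$$f_\pi(\sigma)\,g_2\phi_2g_1\phi_1g_0 .$$

Choose $g_0$ to map $J\cap H$ into $H^*\setminus w_1(J_0)$. Then $\phi_1g_0(J)\subseteq H^*$, so the packets from $J$ are on marked wires at the checkpoint.

For $x\in J_0$ we have $\gamma^{-1}(x)\in J$, and hence $\phi_1g_0\gamma^{-1}(x)\in H^*$. Choose $g_1$ to send this point to $w_2(x)$ for every $x\in J_0$. Let $\psi=\phi_2g_1\phi_1g_0$. Then $\psi\gamma^{-1}$ fixes every point of $J_0$. Both $\psi$ and $\gamma$ are supported on $J_0\cup H^*$, so $g_2=\gamma\psi^{-1}$ is supported on $H^*$. With this choice, the module realizes $\alpha$. ∎

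### C.2 Proof of Theorem 2

Let $\mathcal A$ be the set of absorbing settings if all $|U_i|\le2\theta s$, and let it be empty otherwise. By Lemma 6 and Chernoff's bound,
$$\mathbb E\big[2^{-m}|\mathcal A|\big]\ge\tfrac12e^{-s/\ell^3}-3e^{-\theta s/3}\ge e^{-2s/\ell^3}.$$
Let $\mathcal B=\{f_\pi(\sigma):\pi\in\mathcal A\}$. For each outcome of $\sigma,U_0,U_1,U_2$, Cauchy–Schwarz gives
$$2^{-m}|\mathcal A|\le\mathbb P_\pi[f_\pi(\sigma)\in\mathcal B]\le\Big(|\mathcal B|\cdot\mathbb P_{\pi,\rho}[f_\pi(\sigma)=f_\rho(\sigma)]\Big)^{1/2}.$$
Take expectations, apply Cauchy–Schwarz again, and use Theorem 1. This yields
$$\mathbb E|\mathcal B|\ge e^{-4s/\ell^3-s^{1-c}}s!\ge e^{-5s/\ell^3}s! .$$

Fix an outcome for which $|\mathcal B|$ is at least this large. Since $\mathcal B$ is nonempty, all $|U_i|\le2\theta s$, and the module is defined. By Lemma 7 and (4), the fraction of permutations that are not good is at most
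$$\exp\Big(\frac{5s}{\ell^3}-\frac{q^2}{16s}\Big).$$
This is at most $\delta$, because $q^2/s=(1-o(1))s/\ell^{5/2}$. ∎

## Appendix D: Analysis of the Full Network

We use the notation of Section 5.1. Say that $\alpha\in S_s$ is *good for row $b$* if $\alpha\xi_b^{-1}$ is good for the module, and *bad* otherwise. A *plain* setting of a butterfly is one in which all switches to spare wires are off.

### D.1 Step 1: Few Modules Fail

**Lemma 8.** *The $\xi_b$ can be chosen so that every permutation $\tau$ supported on the main wires has a decomposition*
$$\tau=B_{\rm out}M_0B_{\rm in}$$
*with the following properties. The permutations $B_{\rm in}$ and $B_{\rm out}$ are realized by plain settings of the two butterflies. The permutation $M_0$ fixes the spare wires and acts on each row $b$ by some $\alpha_b\in S_s$. There are at most $F$ rows $b$ for which $\alpha_b$ is bad.*

*Proof.* Choose the $\xi_b$ independently and uniformly. Since $s=2^\ell$ and $t=O(\ell^5)$, we have $R\le\delta^{-1/2}$. A fixed $\alpha$ is therefore bad for at least $F$ rows with probability at most
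$$(R\delta)^F\le\delta^{F/2}\le e^{-s\ell}<1/s! .$$
By a union bound, we can fix the $\xi_b$ so that every $\alpha$ is bad for fewer than $F$ rows.

Applying Lemma 1 for $t$ levels gives a decomposition of $\tau$ with all the stated properties except possibly the last. For $v\in\{0,1\}^t$, let $\zeta_v(b,c)=(b\oplus v,c)$. The settings of one butterfly layer form a group. The map $\zeta_{e_i}$ belongs to the group of layer $i$ and normalizes the group of every layer. Hence $\zeta_vB_{\rm in}$ and $B_{\rm out}\zeta_v$ are also realized by plain settings.

We may therefore replace $M_0$ by $\zeta_vM_0\zeta_v$, which assigns $\alpha_b$ to row $b\oplus v$. For uniform $v$, each $\alpha_b$ is bad for its new row with probability less than $F/R$. So some $v$ leaves fewer than $F$ rows with a bad permutation. ∎

### D.2 Step 2: Steering Spare Packets

Let $D$ be a set of at most $F$ rows, and let $X=D\times[s]$. Fix an injection $z:X\to Z$ that sends each wire to a spare wire in the same column.

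**Lemma 9.** *Let $B$ be realized by a plain setting of the input butterfly. Then the input butterfly also realizes $\eta B$, for some permutation $\eta$ with the following properties.*

1. *$\eta(z(x))=x$ for all $x\in X$.*
2. *$\eta$ is supported on $X\cup Z\cup E$, where $E$ is a set of at most $2^jFs$ main wires outside $X$, with at most $q/2$ in each row.*

*Proof.* Name the tracks of the plain setting by their endpoints. Say that two distinct rows *split* at stage $i$ if the first bit in which they differ belongs to stage $i$.

Consider two tracks in the same cell of stage $i$. On leaving the cell, their rows agree in all earlier bits and differ in some bit of stage $i$. Later layers change none of these bits. We conclude:

$(*)$ Two tracks in the same cell of stage $i$ end in the same column, and in rows that split at stage $i$.

The binary prefix tree of $D$ has fewer than $F$ branch points. So pairs of rows in $D$ split at fewer than $F$ different stages. Call the other stages *free*. Since $h=\Theta(\ell^5/\log\ell)$, there are at least $h/2$ free stages. Assign a free stage $i(c)$ to each column $c$, using no stage more than $\lceil2s/h\rceil\le3s/h$ times.

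For $x=(b,c)\in X$, let $C_x$ be the cell of stage $i(c)$ through which track $x$ passes. By $(*)$, no other track of $X$ passes through $C_x$. Turn on the switch between $z(x)$ and the gate of $C_x$. Then reset the switches inside $C_x$ so that the gate is connected to the wire on which track $x$ leaves the cell. This is possible by correcting the $j$ address bits one at a time.

This alteration permutes only $z(x)$ and the tracks of $C_x$, and it sends $z(x)$ to $x$. The cells $C_x$ are distinct, and no other alteration involves $x$ or $z(x)$. So the temporal product $\eta$ of all the alterations satisfies property 1.

Let $E$ consist of the tracks outside $X$ that pass through some $C_x$. Then $\eta$ is supported on $X\cup Z\cup E$, and $|E|\le2^jFs$. Fix a row $b'\notin D$. By $(*)$, we have $(b',c)\in E$ only if $b'$ splits from some $b\in D$ at stage $i(c)$. For each $b$, this happens for at most $3s/h$ columns. The number of elements of $E$ in row $b'$ is thus at most
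$$3Fs/h=O\big(s\,\ell^{-3/2}\log\ell\big).$$
This is at most $q/2$, since $q=\lfloor s\,\ell^{-5/4}\rfloor$. ∎

### D.3 Step 3: Proof of Proposition 1

**Routing.** Let $\tau$ be supported on the main wires, and decompose it as in Lemma 8. Let $D$ be the set of rows that receive a bad permutation, and define $X$ and $z$ as above.

Apply Lemma 9 to $B_{\rm in}$, obtaining $\eta$ and $E$. Reversing a sequence of switches inverts the permutation it realizes. So we can also apply the lemma to $B_{\rm out}^{-1}$, obtaining $\eta'$ and $E'$. The two butterflies can then realize $\eta B_{\rm in}$ and $B_{\rm out}\eta'^{-1}$.

Set the modules in $D$ arbitrarily. Let $M$ agree with the permutations they realize on $X$, and with $M_0$ elsewhere. Let $\omega$ send $z(x)$ to $z(Mx)$ for $x\in X$, and fix all other wires. Define
$$I=E\cup M^{-1}(E'),\qquad g=M^{-1}\eta'\omega M_0\eta^{-1}.$$

We claim that $g$ is supported on $I\cup Z$. For $x\in X$, the five factors of $g$ act successively as
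$$x\mapsto z(x)\mapsto z(x)\mapsto z(Mx)\mapsto Mx\mapsto x .$$
Now let $x$ be a main wire outside $X\cup I$. It is fixed by $\eta$, and $M_0x=Mx$. The main wire $Mx$ lies outside $X\cup E'$, so it is fixed by $\omega$ and $\eta'$. Thus $g(x)=x$, which proves the claim.

The set $I$ avoids the rows in $D$ and has at most $q$ elements in every other row. Set each of those other rows to realize $\alpha_b$ with its packets from $I$ on marked wires at the checkpoint. Write $M=M_2M_1$, where $M_1$ is the part before the checkpoint. Then $M_1gM_1^{-1}$ is supported on the marked wires and $Z$. It moves at most $|I|+|Z|\le K$ wires, so the central permuter can realize it.

Part 2 of the network now realizes $Mg$. The first three parts together realize
$$B_{\rm out}\eta'^{-1}\,Mg\,\eta B_{\rm in}=B_{\rm out}\,\omega\,M_0B_{\rm in}=\omega\tau .$$
The last equality holds because $\omega$ is supported on $Z$. The cleanup network applies $\omega^{-1}$, leaving $\tau$.

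**Counting.** We have $n\le Rs\le n+2R$, $R=o(n)$ and $K=n^{o(1)}$. So there are $Rs+Fs=n+o(n)$ wires. The switches are counted as follows.

| Component | Number of switches |
|---|---|
| Butterfly layers | $tRs$ |
| Modules | $R\log s!+O(\theta n)$ |
| Gate switches | $2hFRs/2^j\le2Rs/t$ |
| Central permuter | $O(\theta n+K\log K)$ |
| Cleanup | $O(Fs\log(Fs))$ |

By Stirling's formula,
$$tRs+R\log s!=\log\,(Rs)!+O(R\ell)\le\log n!+O(R\log n).$$
Since $s=2^\ell$ and $\log n=O(\ell^5)$, we have $R\log n=o(\theta n)$. The total is therefore at most $\log n!+O(\theta n)$, and $\theta=O(\log^{-1/20}n)$. ∎

### D.4 Proof of Theorem 3

A network with $P$ switches has $2^P$ settings, which gives the lower bound.

For the upper bound, let $n_1=\lceil N/2\rceil$ and $n_2=\lfloor N/2\rfloor$. By Lemma 1, at most $N$ switches reduce the task to permuting each half separately.

Permute the first half with the network of Proposition 1 for $n_1$. Use that half as $n_1$ of the main wires, and take the remaining $o(N)$ wires from the second half. This network realizes every permutation supported on the first half, so it can return the borrowed packets to their own wires. Then permute the second half in the same way, borrowing from the first.

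Since $\binom N{n_1}\ge2^N/(N+1)$, we have
$$N+\log n_1!+\log n_2!\le\log N!+\log(N+1).\tag{5}$$
The total number of switches is thus at most $\log N!+O(N/\log^{1/20}N)$. Finally, remove the fixed permutations as in Section 2.1. ∎

### D.5 Proof of Corollary 1

Let $n_0=\sqrt{\log N}$. Apply Lemma 1 for $r$ levels, where $n_0\le N/2^r<2n_0$. The resulting blocks have size $\lfloor N/2^r\rfloor$ or $\lceil N/2^r\rceil$.

For each of these sizes, find a smallest permutation network by exhaustive search, and tabulate a setting for every permutation. Such a network has $O(n_0\log n_0)$ switches, so this takes $2^{O(n_0\log^2n_0)}=N^{o(1)}$ time.

Apply (5) at every split and Theorem 3 to every block. The number of switches exceeds $\log N!$ by at most
$$\sum_{i<r}2^i\log(N/2^i+2)+O\Big(\frac N{\log^{1/20}n_0}\Big)=O\Big(\frac N{(\log\log N)^{1/20}}\Big).$$
The depth is at most $2r+O(n_0\log n_0)=(2+o(1))\log N$. Construction and routing each take $O(N)$ time per level, plus $O(N\log n_0)$ time for the blocks. ∎
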